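\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\ddim}{\operatorname{\mathbf{dim}}}
\newcommand{\mm}{\mathrm{M}}
\newcommand{\mh}{\widehat{\mathrm{M}}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathbf A}
\newcommand{\cc}{\mathbf c}
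\newcommand{\tup}{\mathbf p}
\newcommand{\Id}{\mathbf I}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\I}{\mathcal I}

\begin{document}
\title{Reflections of quiver data and explicit Anantharam-Jog-Nair constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chindris and Derksen expressed the best constant in the Anantharam-Jog-Nair inequality, for integral exponents, as a character evaluated at a solution of nonlinear matrix equations. The unknown matrices are as large as the datum.

We allow real exponents and show that the size of the nonlinear problem is controlled by the number of moduli $\mu$ of the datum, that is, the codimension of its orbit among the data with the same zero blocks. The constant of any simple datum is an explicit sum over roots plus a character evaluated at matrices of size at most $\max\{1,6\mu\}$, whatever the original dimensions are. Every finite constant is a sum of constants of simple data.

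For simple data with $\mu=0$ we obtain a closed formula for the constant, and the Gaussian extremizer is found by solving two linear systems. Simple data with $\mu=1$ reduce to data on extended Dynkin quivers. This gives the constant of every simple Brascamp-Lieb datum with one modulus in terms of the solution of one explicit scalar equation.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\subsection{Motivation}
Consider matrices $\A=(A_{ij}\in\RR^{n_j\times d_i})_{i\in[k],j\in[m]}$ for which each $A_j=[A_{1j}\ \cdots\ A_{kj}]$ is surjective, and positive \emph{real} exponents $\cc=(c_i)$ and $\tup=(p_j)$ with $\sum_ic_id_i=\sum_jp_jn_j$. Such a triple $(\A,\cc,\tup)$ is an \emph{AJN-datum}. Its \emph{AJN-constant} $\mm(\A,\cc,\tup)$ is the least $C\le\infty$ such that
\[
\sum_{i=1}^kc_ih(X_i)\le\sum_{j=1}^mp_jh\Big(\sum_{i=1}^kA_{ij}X_i\Big)+C
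\]
for all independent random vectors $X_i\in\RR^{d_i}$ with finite entropies and second moments. Anantharam, Jog, and Nair \cite[Theorem 3]{AJN} showed that Gaussians suffice, so that
\begin{equation}\label{gauss}
2\mm(\A,\cc,\tup)=\sup_{\Sigma_i\succ0}\Big(\sum_ic_i\log\det\Sigma_i-\sum_jp_j\log\det\sum_iA_{ij}\Sigma_iA_{ij}^T\Big).
\end{equation}
The datum is \emph{feasible} if this is finite, and a maximizing tuple is a \emph{gaussian extremizer}. The case $m=1$ contains the Entropy Power inequality. For $k=1$ and $c_1=1$, the number $e^{\mm}$ is the Brascamp-Lieb constant \cite{CC}.

For integral exponents, Chindris and Derksen \cite[Theorem 1]{CD23} described feasibility and gaussian extremizers through the stability of quiver representations. They also proved a character formula $\mm=-\log|\chi_{\cc,\tup}(g)|$, where $g$ is a base change that makes a degeneration of the datum geometric. To find $g$, however, one has to solve the critical point equations of a problem as large as \eqref{gauss}. The constant is now known to be locally H\"older continuous in feasible $\A$ \cite{BGT}, and its exponential is semi-algebraic for rational exponents \cite{CD26}. Its value is known in few cases, as is pointed out in \cite{CD26}. Among them are geometric data, Young's inequality \cite{Bec,BL}, and four linear forms in the plane with equal exponents \cite[Section 4]{BBCF}. The purpose of this paper is to evaluate the character formula, up to a remainder whose matrix sizes depend only on the number of moduli.

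\subsection{Our results}
Let $Q$ be the bipartite quiver with sources $\underline1,\dots,\underline k$, sinks $1,\dots,m$, and one arrow $\underline i\to j$ whenever $A_{ij}\ne0$. The matrices $A_{ij}$ form a representation $V$ of $Q$, with dimension vector $\alpha=(d_i;n_j)$. The exponents form the weight $\sigma=(c_i;-p_j)$, and $\sigma\cdot\alpha=0$. As in \cite{CD23}, the datum is \emph{semi-stable}, \emph{simple}, or \emph{semi-simple} when $V$ is $\sigma$-semi-stable, stable, or polystable, and it is \emph{Schur} when $\End_Q(V)=\RR$. The codimension of the orbit of $V$ in the representation space of $Q$ is
\[
\mu:=\dim\Ext^1_Q(V,V)=\dim\End_Q(V)-\sum_id_i^2-\sum_jn_j^2+\sum_{A_{ij}\ne0}d_in_j.
\]
We call $\mu$ the \emph{number of moduli}.

Let $(\beta,\gamma)=2\sum_x\beta(x)\gamma(x)-\sum_{x\to y}(\beta(x)\gamma(y)+\beta(y)\gamma(x))$, let $e_x$ be the unit vector at the vertex $x$, and put $s_x\beta=\beta-(\beta,e_x)e_x$. The \emph{real roots} are the images of the $e_x$ under the group generated by the $s_x$.

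A \emph{reflection} at $x$ (Definition \ref{refl-def}) changes a representation and its weight by computing one kernel or cokernel. It applies $s_x$ to the dimension vector, and it produces a number $\Delta>0$, the absolute value of an explicit determinant. In general the result has maps in both directions along the arrows of $Q$. To a chain of reflections at $x_1,\dots,x_L$ that starts at $(V,\sigma)$ we attach the roots $\beta_t=s_{x_1}\cdots s_{x_{t-1}}e_{x_t}$ and the \emph{root sum}
\begin{equation}\label{rootsum}
\R:=\sum_{t=1}^L\Big(\tfrac12(\alpha,\beta_t)\,\ell(\sigma\cdot\beta_t)-(\sigma\cdot\beta_t)\log\Delta_t\Big).
\end{equation}
Here $\ell(u)=|u|\log|u|$ and $\ell(0)=0$. For a weight $\tau$ and a base change $g$ we write $|\chi_\tau(g)|=\prod_x|\det g(x)|^{\tau(x)}$. The set of $g$ for which $(g\cdot W,\tau)$ is geometric, in the sense of \eqref{geom} below, is denoted by $\G_\tau(W)$.

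Three more objects are needed for Schur data with $\mu=0$.
\begin{itemize}
\item $\I(\alpha)$ is the set of positive real roots $\beta\ne\alpha$ such that $(\alpha,\beta)\alpha-\beta$ is also a positive root. It is finite, and Lemma \ref{inv} lists it.
\item $\omega$ is the weight with $\omega(\underline i)=\sum_{j:A_{ij}\ne0}n_j$ and $\omega(j)=-\sum_{i:A_{ij}\ne0}d_i$.
\item $f_1,\dots,f_r$ are, up to sign, the non-constant semi-invariant polynomials on the representation space that are irreducible over $\ZZ$. Their weights $\tau_1,\dots,\tau_r$ form a basis of $\alpha^\perp$ (Theorem \ref{rigid}), and we write $\sigma=\sum_lu_l\tau_l$.
\end{itemize}
Finally, it is convenient to set
\[
\mh(\A,\cc,\tup):=\mm(\A,\cc,\tup)+\tfrac12\sum_jn_j\,p_j\log p_j.
\]

\begin{theorem}\label{main}
Let $(\A,\cc,\tup)$ be an AJN-datum with positive real exponents and $\mu$ moduli.
\begin{enumerate}
\item \textup{(\textbf{Reduction to simple data})} Feasibility is equivalent to semi-stability, and a finite AJN-constant is the sum of the constants of the simple Jordan-H\"older factors. A gaussian extremizer exists exactly when the datum is semi-simple. It exists and is unique up to scaling exactly when the datum is simple.
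\smallskip

\item \textup{(\textbf{Reduced character formula})} If the datum is simple, a chain of fewer than $\sum d_i+\sum n_j$ reflections leads from $(V,\sigma)$ to a pair $(W,\tau)$ with $W$ $\tau$-stable and
\[
\dim W(x)\le\max\{1,6\mu\}\quad\text{for every vertex }x.
\]
The set $\G_\tau(W)$ is not empty, and
\[
\mh(\A,\cc,\tup)=\R-\log|\chi_\tau(g)|\quad\text{for all }g\in\G_\tau(W).
\]

\item \textup{(\textbf{Closed formula: no moduli})} Assume that the datum is Schur and $\mu=0$; this covers all simple data with $\mu=0$. Then it is feasible if and only if $(\sigma\cdot\beta)(\omega\cdot\beta)\ge0$ for all $\beta\in\I(\alpha)$, and simple if and only if these inequalities are strict. If it is feasible, then
\begin{equation}\label{closed}
\mh(\A,\cc,\tup)=\frac14\sum_{\beta\in\I(\alpha)}(\alpha,\beta)\,\ell(\sigma\cdot\beta)-\sum_{l=1}^ru_l\log|f_l(V)|.
\end{equation}
The last sum vanishes if $V$ has integer entries and its endomorphism space is one-dimensional modulo every prime.
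\smallskip

\item \textup{(\textbf{One modulus})} Assume that the datum is simple and $\mu=1$. Then a chain of reflections leads to a simple AJN-datum $(\A',\cc',\tup')$ whose dimension vector is the minimal imaginary root of an extended Dynkin subquiver of $Q$, and
\[
\mh(\A,\cc,\tup)=\R+\mh(\A',\cc',\tup').
\]
If $k=1$, then $\A'$ consists of four linear forms on $\RR^2$ and $\cc'$ is a single number $c'$. Let $[ij]$ be the $2\times2$ minors of these forms and, for $\{i,j,i',j'\}=[4]$, put
\[
w_{ij}=\tfrac12\Big(p_i'+p_j'-c'+\sqrt{(p_i'+p_j'-c')^2+\lambda[ij]^2[i'j']^2}\Big),
\]
where $\lambda>0$ is the unique solution of $\sum_{i<j}w_{ij}=c'$. Then
\begin{equation}\label{four}
\mh(\A',\cc',\tup')=\frac12\ell(c')+\frac12\sum_{i<j,\ [ij]\ne0}w_{ij}\log\frac{w_{ij}}{[ij]^2}.
\end{equation}

\item \textup{(\textbf{Gaussian extremizers: computation})} Assume that the datum is simple and $\mu=0$. The linear system
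\[
\sum_jB_{ij}A_{ij}=c_i\Id\quad(i\in[k]),\qquad\sum_iA_{ij}B_{ij}=p_j\Id\quad(j\in[m]),
\]
with one unknown $B_{ij}\in\RR^{d_i\times n_j}$ for each arrow of $Q$, has a unique solution. The tuples of square matrices $(\Sigma_i;Y_j)$ with $\Sigma_iA_{ij}^T=B_{ij}Y_j$ for all arrows form a line. This line is spanned by a positive definite tuple, and $(\Sigma_i)$ is then the gaussian extremizer.
\end{enumerate}
\end{theorem}

Parts (2)--(5) are the contribution of this paper. Part (1) removes the integrality and Schur hypotheses from the corresponding statements of \cite[Theorem 1]{CD23}. We claim no novelty for it: feasibility for real exponents is settled in \cite{AJN}, and the assertions about extremizers can be extracted from \cite[Theorems 11 and 16]{ACZ}.

Reflections at sinks and sources have been used for related purposes. They underlie the Fourier duality of Brascamp-Lieb constants (see \cite{BJ}), they act on geometric representations \cite{KR}, and L\H{o}rincz \cite{Lor} used them to compute $b$-functions for Dynkin and extended Dynkin quivers. They do not reduce regular representations of wild quivers to one-dimensional ones. We therefore use the reflection functors of preprojective algebras, which exist at every vertex \cite{CBH,Nak,BK}, and our main step is an exact transformation law for the character formula under these functors. Lowering dimensions by repeated reflection is the strategy of Katz \cite{Katz} and Crawley-Boevey \cite{CB01}. Sato's theory of prehomogeneous spaces \cite{Sat} leads one to expect that \eqref{closed} involves only linear forms in $\sigma$, but it does not identify them. The combinatorial estimate behind the bound $6\mu$ was found for star-shaped graphs by Oshima \cite{Osh}. We prove it for all simple graphs.

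\section{Background on Quiver Invariant Theory}
In this section $Q=(Q_0,Q_1,t,h)$ is any quiver without loops. Representations are real unless another field is named, and they are given by matrices. The determinant of an empty matrix is $1$. The group $\GL(\alpha)=\prod_x\GL(\alpha(x))$ acts on the space $\rep(Q,\alpha)$ of $\alpha$-dimensional representations by $(g\cdot W)(a)=g(ha)W(a)g(ta)^{-1}$. For $\tau\in\ZZ^{Q_0}$, a function $f$ is a \emph{semi-invariant of weight} $\tau$ if $f(g\cdot W)=\chi_\tau(g)^{-1}f(W)$, where $\chi_\tau(g)=\prod_x\det g(x)^{\tau(x)}$.

The Euler form $\langle\beta,\gamma\rangle=\sum_x\beta(x)\gamma(x)-\sum_a\beta(ta)\gamma(ha)$ satisfies
\[
\langle\ddim U,\ddim W\rangle=\dim\Hom(U,W)-\dim\Ext^1(U,W).
\]
Its symmetrization is $(\beta,\gamma)$, and we put $q(\beta)=\langle\beta,\beta\rangle$. The maps $s_x$ preserve $q$. Each real root is positive or negative, and $s_x$ permutes the positive real roots other than $e_x$.

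A \emph{quiver datum} is a pair $(W,\tau)$ with $W\ne0$, $\tau\in\RR^{Q_0}$, and $\tau\cdot\ddim W=0$. It is \emph{semi-stable} if $\tau\cdot\ddim U\le0$ for all subrepresentations $U$, and \emph{stable} if this inequality is strict for $U\ne0,W$. A direct sum of $\tau$-stable representations is \emph{polystable}. A semi-stable representation has a Jordan-H\"older filtration with stable factors, and the endomorphisms of a stable one form a division algebra.

We use the following facts about complex representations of quivers without oriented cycles \cite{Kac80,Kac82}, \cite[Theorems 3.8 and 6.1]{Sch}. A \emph{Schur root} is the dimension vector of a representation with endomorphism ring $\CC$.
\begin{enumerate}[(F1)]
\item A Schur root $\gamma$ with $q(\gamma)=0$ has coprime coordinates.
\item If $\gamma$ is a Schur root, a general $\gamma$-dimensional representation is stable for the weight $\langle\gamma,\cdot\rangle-\langle\cdot,\gamma\rangle$.
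\item If $Q$ is connected and a vector $\gamma$ of positive integers satisfies $(\gamma,e_x)=0$ for all $x$, then $Q$ is extended Dynkin and $\gamma$ is a multiple of its minimal imaginary root $\delta$. The vector $\delta$ is a Schur root with coordinates at most $6$. An indecomposable representation of dimension vector smaller than $\delta$ has a real root as its dimension vector.
\end{enumerate}

\subsection{Geometric quiver data}
For a tuple $H=(H_x)$ of positive definite matrices, define
\[
F_{W,\tau}(H)=\sum_a\tr\big(H_{ta}^{-1}W(a)^TH_{ha}W(a)\big)+\sum_x\tau(x)\log\det H_x,\qquad\Phi(W,\tau)=\inf F_{W,\tau}.
\]
Thus $F_{W,\tau}(g^Tg)=\|g\cdot W\|^2+2\log|\chi_\tau(g)|$, with the Frobenius norm. The function is unchanged when all $H_x$ are multiplied by the same scalar. We call $(W,\tau)$ \emph{geometric} if
\begin{equation}\label{geom}
\sum_{ta=x}W(a)^TW(a)-\sum_{ha=x}W(a)W(a)^T=\tau(x)\Id\quad\text{for all }x.
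\end{equation}
For AJN-data this differs from the convention of \cite{CD23} by a scalar base change at each vertex. The next theorem is King's form of the Kempf-Ness theorem \cite{King}. We include a proof because we need real representations and real weights.

\begin{theorem}\label{KN}
Let $(W,\tau)$ be a quiver datum.
\begin{enumerate}[\upshape(a)]
\item The tuple $g^Tg$ minimizes $F_{W,\tau}$ if and only if $g\in\G_\tau(W)$. A minimizer exists if and only if $W$ is polystable. It exists and is unique up to scaling if and only if $W$ is stable.
\item If $W$ is polystable, the numbers $\nu(W,\tau):=\|g\cdot W\|^2$ and $\kappa(W,\tau):=\log|\chi_\tau(g)|$ do not depend on $g\in\G_\tau(W)$, and $\Phi=\nu+2\kappa$.
\item $\Phi(W,\tau)$ is finite if and only if $W$ is semi-stable. If $W$ is block upper triangular with diagonal blocks $W_1,W_2$ and $\tau\cdot\ddim W_1=0$, then $\Phi(W,\tau)=\Phi(W_1,\tau)+\Phi(W_2,\tau)$.
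\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi=(\xi_x)$ be a tuple of symmetric matrices, and let $W^{vu}$ be the component of $W$ from the $u$-eigenspaces of $\xi$ to the $v$-eigenspaces. The function
\[
\varphi_\xi(t):=F_{W,\tau}(e^{t\xi})=\sum_{u,v}e^{t(v-u)}\|W^{vu}\|^2+t\sum_x\tau(x)\tr\xi_x
\]
is convex, and \eqref{geom} says that $\varphi'_\xi(0)=0$ for all $\xi$. Applied to $g\cdot W$, this gives the first claim of (a).

Suppose that $W$ is stable and $\xi$ is not scalar. If some $W^{vu}$ with $v>u$ is non-zero, then $\varphi_\xi(t)\to\infty$ as $t\to\infty$. Otherwise the sum $U_u$ of the eigenspaces with eigenvalue at most $u$ is a subrepresentation for every $u$. Then $\sum_x\tau(x)\tr\xi_x=-\int\tau\cdot\ddim U_u\,du>0$, and again $\varphi_\xi(t)\to\infty$. By convexity and compactness there is a $t_0$ such that $\varphi_\xi(t)>\varphi_\xi(0)$ for all $t\ge t_0$ and all unit vectors $\xi\perp\Id$. So a minimizer exists. Direct sums of geometric data are geometric, so the same holds for polystable $W$.

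Suppose now that $W$ is geometric, and let $\pi$ be the orthogonal projection onto a subrepresentation $U$. Pairing \eqref{geom} with $\pi$ gives
\[
\tau\cdot\ddim U=-\sum_a\|\pi_{ha}W(a)(\Id-\pi_{ta})\|^2.
\]
Hence $W$ is semi-stable and each $U$ of weight zero splits off orthogonally, so $W$ is polystable. If $W$ is not stable, a proper non-zero $U$ of weight zero gives a non-scalar minimizer $e^\pi$. If $e^\xi$ is any minimizer, then $\varphi_\xi$ is constant on $[0,1]$, so $W^{vu}=0$ for $v\ne u$. For stable $W$ this forces $\xi$ to be scalar, which completes (a). In all cases it gives $e^{\xi/2}\cdot W=W$, and (b) follows by polar decomposition.

For (c), let $W$ be block upper triangular. Taking $g=\operatorname{diag}(tg_1,g_2)$ with $t\to0$ shows that $\Phi(W,\tau)=-\infty$ if $\tau\cdot\ddim W_1>0$, and that $\Phi(W,\tau)\le\Phi(W_1,\tau)+\Phi(W_2,\tau)$ if $\tau\cdot\ddim W_1=0$. For the opposite inequality, write $H=g^Tg$ with $g$ upper triangular and discard the off-diagonal block of $g\cdot W$. Finiteness for semi-stable $W$ now follows from the stable case.
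\end{proof}

\subsection{The character formula for real exponents}
\begin{lemma}[compare to {\cite[Theorem 1(3)]{CD23}}]\label{dict}
For an AJN-datum,
\[
\Phi(V,\sigma)=\sum_jp_jn_j-2\mh(\A,\cc,\tup),
\]
and $H\mapsto(H_{\underline i}^{-1})_i$ is a bijection from the minimizers of $F_{V,\sigma}$ to the gaussian extremizers. If the datum is semi-simple, then $\mh(\A,\cc,\tup)=-\kappa(V,\sigma)$.
\end{lemma}

\begin{proof}
Put $\Sigma_i=H_{\underline i}^{-1}$ and $M_j=\sum_iA_{ij}\Sigma_iA_{ij}^T\succ0$. The terms that contain $H_j$ are $\tr(H_jM_j)-p_j\log\det H_j$. Their unique minimizer is $H_j=p_jM_j^{-1}$, with value $n_j(p_j-\ell(p_j))+p_j\log\det M_j$. Comparison with \eqref{gauss} proves the first two claims. Taking traces in \eqref{geom} at the sinks gives $\nu(V,\sigma)=\sum_jp_jn_j$, which proves the third.
\end{proof}

\section{Reflections of quiver data}
From now on $Q$ is bipartite and has no multiple arrows. Its \emph{double} has an extra arrow $a^*:ha\to ta$ for each $a\in Q_1$. We put $a^{**}=a$, $\varepsilon(a)=1$, and $\varepsilon(a^*)=-1$. For a representation $W$ of the double and a vertex $x$, let $E=\bigoplus_{ta=x}W(ha)$, where $a$ runs over arrows of the double, and consider
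\[
P=(W(a))_{ta=x}:W(x)\to E,\qquad R=(\varepsilon(a)W(a^*))_{ta=x}:E\to W(x).
\]
We call $W$ a \emph{$\Pi$-module} if $RP=0$ at every vertex. A representation of $Q$ is a $\Pi$-module on which the extra arrows vanish. The notions of Section 2 apply to $\Pi$-modules as representations of the double, but $q$ and $(\cdot,\cdot)$ always refer to $Q$. If $\gamma=\ddim W$, then $\dim E=2\gamma(x)-(\gamma,e_x)$.

The weight $s_x\tau$ is defined by $(s_x\tau)\cdot\beta=\tau\cdot s_x\beta$. It is obtained by adding $\tau(x)$ at each neighbor of $x$ and changing the sign at $x$.

\subsection{The transformation law}
\begin{definition}\label{refl-def}
Let $W,W'$ be $\Pi$-modules that agree at all vertices other than $x$ and on all arrows not incident to $x$. Denote their maps at $x$ by $P,R$ and $P',R'$. Let $\tau(x)>0$ and $\tau'=s_x\tau$. Each of $(W,\tau)$ and $(W',\tau')$ is a \emph{reflection} of the other at $x$ if
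\[
0\to W(x)\xrightarrow{P}E\xrightarrow{R'}W'(x)\to0
\]
is exact and there is a map $S:W'(x)\to W(x)$ with $R=SR'$ and $P'=PS$. We put $\Delta=|\det[P\ J]|$, where $J$ is any right inverse of $R'$.
\end{definition}

In this situation $\ddim W'=s_x\ddim W$ and $PR=P'R'$. The following properties are known (see \cite{BK,SY}). We need them in all characteristics.

\begin{lemma}\label{alg}
Over any field, a $\tau$-semi-stable $\Pi$-module has a reflection at every vertex $x$ with $\tau(x)\ne0$. Its isomorphism class is determined by that of the given module. Reflections preserve semi-stability and endomorphism rings.
\end{lemma}

\begin{proof}
If the weight at $x$ is positive, semi-stability forces $P$ to be injective. Choose a cokernel map $R'$, write $R=SR'$, and put $P'=PS$. If the weight is negative, call the given module $W'$. Then $R'$ is surjective. Choose a kernel map $P$, write $P'=PS$, and put $R=SR'$. In both cases the new relation at $x$ holds. The relations at the neighbors involve $x$ only through diagonal blocks of $PR=P'R'$, so they persist. The construction commutes with base change and is unique up to base change at $x$.

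Let $(\phi_y)_{y\ne x}$ commute with the arrows not incident to $x$. It extends to an endomorphism of $W$, necessarily uniquely, exactly when the induced map on $E$ preserves $\im P$ and commutes with $PR$. For $W'$ the conditions involve $\ker R'$ and $P'R'$, so they are the same.

For a subrepresentation $U$ of either module, let $E_U\subseteq E$ be the corresponding subspace. It is preserved by $PR$. If $U\subseteq W'$, replacing $U(x)$ by $P^{-1}(E_U)$ gives a subrepresentation $\widetilde U$ of $W$ with $\dim\widetilde U(x)\ge\dim E_U-\dim U(x)$. Hence $\tau\cdot\ddim\widetilde U\ge\tau'\cdot\ddim U$. If $U\subseteq W$, replacing $U(x)$ by $R'(E_U)$ gives a subrepresentation $\widetilde U$ of $W'$ with $\dim\widetilde U(x)\le\dim E_U-\dim U(x)$. Hence $\tau'\cdot\ddim\widetilde U\ge\tau\cdot\ddim U$. So one module is semi-stable if and only if the other is.
\end{proof}

\begin{theorem}\label{law}
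Let the quiver data $(W,\tau)$ and $(W',\tau')$ be reflections of each other at $x$, with $\tau(x)$ of either sign, and let $\gamma=\ddim W$. Then $W$ is polystable, respectively stable, if and only if $W'$ is. In the polystable case,
\begin{align}
\nu(W,\tau)-\nu(W',\tau')&=(\gamma,e_x)\,|\tau(x)|,\label{nu}\\
\kappa(W',\tau')-\kappa(W,\tau)&=\tfrac12(\gamma,e_x)\,\ell(\tau(x))-\tau(x)\log\Delta.\label{kappa}
\end{align}
\end{theorem}

\begin{proof}
Exchanging the two data changes the signs of $(\gamma,e_x)$ and $\tau(x)$. So we may assume that $s:=\tau(x)>0$. Fix $H_y$ for all $y\ne x$, and let $K$ be the resulting block diagonal matrix on $E$. Put
\[
X=P^TKP\succ0,\qquad Y=R'K^{-1}R'^T\succ0,\qquad C=X^{1/2}SY^{1/2}.
\]
Since $R'[P\ J]=[0\ \Id]$, the matrix $X$ is the upper left block of $[P\ J]^TK[P\ J]$ and $Y$ is the lower right block of its inverse. Jacobi's identity gives
\begin{equation}\label{jacobi}
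\det X=\Delta^2\det K\det Y.
\end{equation}

For $Z\succeq0$ and $U\succ0$, let $\psi_Z(U)=\tr U+\tr(U^{-1}Z)-s\log\det U$. With $H_x=X^{1/2}U^{-1}X^{1/2}$, the terms of $F_{W,\tau}$ that contain $H_x$ are
\[
\tr(H_x^{-1}X)+\tr(H_xSYS^T)+s\log\det H_x=\psi_{CC^T}(U)+s\log\det X.
\]
With $H'_x=Y^{-1/2}U'Y^{-1/2}$, the corresponding terms of $F_{W',\tau'}$ are
\[
\tr(H_x'^{-1}S^TXS)+\tr(H'_xY)-s\log\det H'_x=\psi_{C^TC}(U')+s\log\det Y.
\]
The remaining terms of $F_{W',\tau'}$ exceed those of $F_{W,\tau}$ by $s\log\det K$.

The function $\psi_Z$ has compact sublevel sets, and its critical point equation is $U^2-sU=Z$. A positive definite solution satisfies $U\succeq s\Id$. So the unique minimizer is
\begin{equation}\label{U}
U=\tfrac12\big(s\Id+(s^2\Id+4Z)^{1/2}\big).
\end{equation}
At this point $\psi_Z(U)$ and $\tr U+\tr(U^{-1}Z)$ are sums of contributions from the eigenvalues of $Z$. The eigenvalue $0$ contributes $s-s\log s$ to the first and $s$ to the second. Now $CC^T$ and $C^TC$ have the same non-zero eigenvalues, and their sizes differ by $(\gamma,e_x)$. Together with \eqref{jacobi}, this yields
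\[
\min_{H_x}F_{W,\tau}-\min_{H'_x}F_{W',\tau'}=(\gamma,e_x)(s-s\log s)+2s\log\Delta.
\]
The right side does not depend on $(H_y)_{y\ne x}$. Hence the minimizers of the two functions correspond bijectively, compatibly with scaling, and Theorem \ref{KN}(a) gives the first claim. Comparing the trace terms at corresponding minimizers gives \eqref{nu}. Then \eqref{kappa} follows from $\Phi=\nu+2\kappa$.
\end{proof}

Consider a chain of reflections from a polystable datum $(V,\sigma)$ of dimension vector $\alpha$ to $(W,\tau)$. At step $t$, the numbers $(\gamma,e_x)$ and $\tau(x)$ of Theorem \ref{law} are $(\alpha,\beta_t)$ and $\sigma\cdot\beta_t$. Adding up \eqref{kappa}, we obtain
\begin{equation}\label{chain}
-\kappa(V,\sigma)=\R-\kappa(W,\tau).
\end{equation}
Formula \eqref{U} also carries minimizers explicitly from one end of the chain to the other.

The next lemma tells when a chain ends at a representation of $Q$ itself.

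\begin{lemma}\label{honest}
Suppose that a chain of reflections leads from a $\sigma$-polystable representation $V$ of $Q$ to $(W,\tau)$. If $Q$ has some $\tau$-semi-stable representation of dimension vector $\ddim W$, then $W(a^*)=0$ for all $a\in Q_1$.
\end{lemma}

\begin{proof}
For a $\rho$-polystable $\Pi$-module $N$ and $g\in\G_\rho(N)$, taking traces in \eqref{geom} at the sinks of $Q$ gives
\begin{equation}\label{minimal}
\nu(N,\rho)=-\sum_{y\text{ a sink}}\rho(y)\dim N(y)+2\sum_{a\in Q_1}\|(g\cdot N)(a^*)\|^2.
\end{equation}
Passing to Jordan-H\"older factors, choose a $\tau$-polystable representation $V_1$ of $Q$ of dimension vector $\ddim W$. Reflect it at the vertices of the chain in reverse order. This gives a $\sigma$-polystable $\Pi$-module $W_1$ of dimension vector $\ddim V$. The increments \eqref{nu} depend only on dimension vectors and weights, so
\[
\nu(W,\tau)-\nu(V_1,\tau)=\nu(V,\sigma)-\nu(W_1,\sigma).
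\]
By \eqref{minimal}, the right side is at most $0$, while the left side is $2\sum_{a\in Q_1}\|(g\cdot W)(a^*)\|^2$ for $g\in\G_\tau(W)$.
\end{proof}

\subsection{The core of a stable datum}
\begin{lemma}\label{descent}
Let $W$ be a $\tau$-stable $\Pi$-module of dimension vector $\gamma\ne e_x$. If $(\gamma,e_x)>0$, then $\tau(x)\ne0$.
\end{lemma}

\begin{proof}
We have $RP=0$ and $\dim E<2\gamma(x)$. So $P$ is not injective or $R$ is not surjective. Thus $W$ has a proper subrepresentation or quotient of dimension vector $e_x$, and its weight cannot be zero.
\end{proof}

Start with a stable datum. As long as the module has total dimension greater than one and its dimension vector $\gamma$ satisfies $(\gamma,e_x)>0$ for some $x$, reflect at such an $x$. This is possible by Lemmas \ref{alg} and \ref{descent}. It preserves stability and lowers the total dimension. We call the final datum a \emph{core}. Its dimension vector is either a unit vector, or it has connected support and satisfies $(\gamma,e_x)\le0$ for all $x$. In the first case $q(\gamma)=1$, and in the second $q(\gamma)\le0$.

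\begin{lemma}[compare to \cite{Osh}]\label{bound}
Let $\gamma$ be a dimension vector with connected support such that $(\gamma,e_x)\le0$ for all $x$ and $q(\gamma)<0$. Then $\max_x\gamma(x)\le6(1-q(\gamma))$.
\end{lemma}

\begin{proof}
We work in the support of $\gamma$ and call $\gamma(x)$ the \emph{value} of $x$. Put
\[
\epsilon_x=\sum_{y\sim x}\gamma(y)-2\gamma(x)\ge0.
\]
Call $\gamma(x)\epsilon_x$ the \emph{cost} of $x$, and call $x$ \emph{balanced} if $\epsilon_x=0$. The total cost is $\theta=-2q(\gamma)\ge2$. Let $D$ be the largest value. Assume that the lemma fails, that is,
\begin{equation}\label{small}
\theta<D/3-2.
\end{equation}
In particular, $D>12$.

An unbalanced vertex satisfies $2\gamma(x)+\epsilon_x\le2\theta+1<D$. So a vertex of value $D$ and all its neighbors are balanced. These neighbors have value at least $D/2$, with equality only for leaves. If all neighbors of all vertices of value $D$ had value $D$ or $D/2$, connectedness would give $\theta=0$. Hence some vertex $x_0$ of value $D$ has a neighbor of value strictly between $D/2$ and $D$. Then $x_0$ has exactly three neighbors, of values $D-b_1,D-b_2,D-b_3$, where
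\[
D/2\ge b_1\ge b_2\ge b_3>0,\qquad b_1+b_2+b_3=D.
\]

Leave $x_0$ through the neighbor of value $D-b$, where $b=b_i$, and continue as long as the current vertex is balanced of degree two. The value drops by $b$ at each step. So this \emph{arm} ends at a vertex $y$ of value $v\equiv D\pmod b$, preceded by a vertex of value $v+b$. Call the arm \emph{closed} if $y$ is a balanced leaf. In that case $v=b$, so $b$ divides $D$.

\smallskip
\noindent\textbf{Claim.} If the arm is not closed, then $\theta\ge2b-2$, or else $0<v<b$ and $\theta\ge v(b-v)$.

\smallskip
We may assume $b\ge2$. If $y$ is a leaf, then $\epsilon_y=b-v>0$ and the second alternative holds. Otherwise $\epsilon_y=b-v+w$, where $w\ge1$ is the total value of the further neighbors of $y$. If $v=1$, then $\theta\ge b$ and the second alternative holds again. So let $v\ge2$. A further neighbor of value $u$ costs at least $u(v-2u)$, and this is at least $v-u-1$ when $u<v/2$. We distinguish three cases.
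\begin{itemize}
\item $\epsilon_y\ge2$. Since $v+\epsilon_y\ge b+1$, we get $v\epsilon_y\ge2(v+\epsilon_y)-4\ge2b-2$.
\item $\epsilon_y=1$. Then $w=v-b+1$, so $y$ costs $v\ge b$. This suffices if $v\ge2b-2$. If not, a further neighbor has value $u\le v-b+1<v/2$ and costs at least $b-2$.
\item $\epsilon_y=0$. Then $w=v-b$ and there are at least two further neighbors. If $v<2b$, each has value $u\le v-b-1<v/2$ and costs at least $b$. If $v\ge2b$, the smallest has $v-2u\ge b$. It costs at least $v-2\ge2b-2$ if $u=1$, and at least $2b$ if $u\ge2$.
\end{itemize}
This proves the Claim.

An arm that is not closed therefore gives $\theta\ge b-1$. It gives $\theta\ge2b-2$ if $b$ divides $D$, and $\theta\ge2b-4$ unless $D\equiv\pm1\pmod b$. We show that all three arms are closed. Then they exhaust the graph and $\theta=0$, a contradiction.

By \eqref{small}, every arm with $b\ge D/3$ is closed. So $b_1$ is $D/3$ or $D/2$. In the first case all $b_i$ equal $D/3$ and we are done. In the second, $D$ is even and $D/4\le b_2<D/2$. Suppose that the second arm is not closed. From $\theta\ge b_2-1$ we get $3b_2+3<D\le4b_2$. From $2b_2-4\ge D/2-4>\theta$ we get $D\equiv\pm1\pmod{b_2}$. Hence $D=4b_2-1$, which is odd. So the second arm is closed, and $b_2$ is $D/3$ or $D/4$. Then $b_3$ is $D/6$ or $D/4$. It divides $D$ and $2b_3-2>\theta$, so the third arm is closed as well.
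\end{proof}

\begin{theorem}\label{core}
Let $V$ be a $\sigma$-stable representation of $Q$, let $\mu=\dim\Ext^1_Q(V,V)$, and let $\gamma$ be the dimension vector of a core. Then $\max_x\gamma(x)\le\max\{1,6\mu\}$. If $\mu=0$, then $V$ is Schur and $\gamma$ is a unit vector. If $\mu=1$, then $\gamma$ is the minimal imaginary root of an extended Dynkin subquiver.
\end{theorem}

\begin{proof}
Let $\alpha=\ddim V$ and $e=\dim\End_Q(V)\in\{1,2,4\}$. Then $q(\gamma)=q(\alpha)=e-\mu$, and $\alpha$ and $\gamma$ have the same greatest common divisor. If $e=1$, then $\alpha$ is a Schur root. If $e>1$, a subfield $\CC\subseteq\End_Q(V)$ makes $V$ a complex representation of dimension vector $\alpha/2$. Its endomorphisms form a complex division algebra, so $\alpha/2$ is a Schur root.

If $q(\gamma)>0$, then $\gamma$ is a unit vector, so $e=1$ and $\mu=0$. If $q(\gamma)<0$, then $\mu\ge2$ and Lemma \ref{bound} gives $\max\gamma\le6(1-e+\mu)\le6\mu$. If $q(\gamma)=0$, then $\mu=e$ and $(\gamma,e_x)=0$ on the support of $\gamma$. By (F3) and (F1), $\gamma=\delta$ if $e=1$ and $\gamma=2\delta$ if $e>1$. The bound holds in both cases.
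\end{proof}

\begin{remark}
The bound is attained for every $\mu\ge1$. For $\mu=1$, take $\delta$ on $\widetilde E_8$. For $\mu\ge2$, take $\mu\delta$ and attach a new vertex of dimension $1$ to the vertex where $\delta=1$. These vectors satisfy $(\gamma,e_x)\le0$ and $q(\gamma)=1-\mu$, and they are Schur roots \cite{Kac80}. By (F2), a general representation in a bipartite orientation gives a simple AJN-datum with $\mu$ moduli. It is its own core, and it has a space of dimension $6\mu$.
\end{remark}

\section{Quiver data with at most one modulus}
\subsection{Data without moduli}
Let $V$ be a Schur representation of $Q$ with $\Ext^1_Q(V,V)=0$ and with positive dimension vector $\alpha$. Then $q(\alpha)=1$ and the complex orbit of $V$ is dense. For a subrepresentation $U\ne0,V$, we have $\Hom(V,U)=0$ and $\Hom(U,V)\ne0$. Also $\Ext^1(U,V)=0$, since it is a quotient of $\Ext^1(V,V)$. So $V$ is stable for $\omega=\langle\alpha,\cdot\rangle-\langle\cdot,\alpha\rangle$, which is the weight defined in the introduction. Fix a chain from $(V,\omega)$ to a core, with vertices $x_1,\dots,x_L$ and roots $\beta_1,\dots,\beta_L$. The core is one-dimensional, so $\alpha$ is a real root.

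\begin{lemma}\label{inv}
The set $\I(\alpha)$ consists of the $2L$ distinct roots $\beta_t$ and $(\alpha,\beta_t)\alpha-\beta_t$.
\end{lemma}

\begin{proof}
The map $\beta\mapsto\beta^\vee=(\alpha,\beta)\alpha-\beta$ is minus the reflection in $\alpha$. So it is an involution of the real roots, and $\I(\alpha)$ is the union of its two-element orbits that consist of positive roots. If $L=0$ there are none. Otherwise let $x=x_1$. The map $s_x$ carries the orbits for $\alpha$ to the orbits for $s_x\alpha$, and it changes the sign of no root except $\pm e_x$. The orbit $\{e_x,e_x^\vee\}$ is positive, because $(\alpha,e_x)>0$ and $\alpha\ne e_x$, and its image is not. Neither $\{-e_x,-e_x^\vee\}$ nor its image is positive. Hence $\I(\alpha)=\{e_x,e_x^\vee\}\sqcup s_x\I(s_x\alpha)$, and the lemma follows by induction.
\end{proof}

\begin{theorem}\label{rigid}
Let $V$ be as above and let $\sigma\in\alpha^\perp$.
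\begin{enumerate}[\upshape(a)]
\item $V$ is $\sigma$-stable if and only if $(\sigma\cdot\beta)(\omega\cdot\beta)>0$ for all $\beta\in\I(\alpha)$. It is $\sigma$-semi-stable if and only if the weak inequalities hold.
\item The weights $\tau_l$ form a basis of $\alpha^\perp$. If $V_0\in\rep(Q,\alpha)$ is integral and has a one-dimensional endomorphism space modulo every prime, then $f_l(V_0)=\pm1$ for all $l$.
\item If $V$ is $\sigma$-stable, then $-\kappa(V,\sigma)$ equals the right side of \eqref{closed}.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\sigma\cdot\beta^\vee=-\sigma\cdot\beta$, $\omega\cdot\beta^\vee=-\omega\cdot\beta$, and $(\alpha,\beta^\vee)=(\alpha,\beta)$. By Lemma \ref{inv}, it therefore suffices to work with the roots $\beta_t$.

(a) If $V$ is $\sigma$-stable, Lemma \ref{descent} allows us to reflect $(V,\sigma)$ at $x_1,\dots,x_L$, so all $\sigma\cdot\beta_t$ are non-zero. The stable weights form a convex set containing $\omega$. So $\sigma\cdot\beta_t$ and $\omega\cdot\beta_t$ have the same sign. Conversely, Definition \ref{refl-def} uses only the sign of the weight at $x$. If the signs agree, the modules of our fixed chain also form a chain for $\sigma$. It ends at a one-dimensional module, so $V$ is $\sigma$-stable by Theorem \ref{law}. The semi-stable weights form the closure of the stable ones, as one sees by adding small multiples of $\omega$.

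(b) Let $V_0$ be as stated. Over the algebraic closure of any finite prime field it has no self-extensions, because $q(\alpha)=1$, so its orbit is dense. The reduction of $f_l$ is a non-zero semi-invariant, so it does not vanish at $V_0$. Thus no prime divides $f_l(V_0)$.

We next construct such a $V_0$ isomorphic to $V$; its existence is also a result of \cite{CB96}. Start from the one-dimensional core, which is defined over $\ZZ$, and run the chain backwards. Suppose that the current module is integral and semi-stable modulo every prime. The map whose cokernel or kernel is taken in Lemma \ref{alg} is then injective, respectively surjective, modulo every prime. So the exact sequence in Definition \ref{refl-def} can be chosen split exact over $\ZZ$. Then $S$ is integral, $\Delta=1$, and the construction is a reflection modulo every prime. By Lemma \ref{alg} we can continue. We end at an integral module $V_0$ that is isomorphic to $V$ over $\RR$ and has a one-dimensional endomorphism space modulo every prime.

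The weights $\tau_l$ lie in $\alpha^\perp$ because scalars act trivially. They are linearly independent, since a Laurent monomial of weight zero in the $f_l$ is constant on the dense orbit. For general $X\in\rep(Q,\alpha)$, the line $\Hom(V_0,X)$ is spanned by an isomorphism $g_X$ whose entries are rational functions of $X$ over $\mathbb Q$. For integral $\tau\in\alpha^\perp$, the function $\chi_\tau(g_X)^{-1}$ is a rational semi-invariant of weight $\tau$. Its irreducible factors are semi-invariants, because the complex base change group is connected. So the $\tau_l$ span $\alpha^\perp$.

(c) By (a), the integral chain just constructed is also a chain for $\sigma$. All its $\Delta_t$ equal $1$, and $\kappa=0$ for a one-dimensional datum. So \eqref{chain} gives
\[
-\kappa(V_0,\sigma)=\frac12\sum_t(\alpha,\beta_t)\,\ell(\sigma\cdot\beta_t)=\frac14\sum_{\beta\in\I(\alpha)}(\alpha,\beta)\,\ell(\sigma\cdot\beta).
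\]
Write $V=g\cdot V_0$. Then $\kappa(V,\sigma)=\kappa(V_0,\sigma)-\log|\chi_\sigma(g)|$, and $|f_l(V)|=|\chi_{\tau_l}(g)|^{-1}$ by (b). The formula follows.
\end{proof}

\begin{example}
Let $(Z_1,Z_2)$ be independent of $Y$, all three being scalar. The inequality
\[
c_1h(Z_1,Z_2)+c_2h(Y)\le p_1h(Z_1+Y,Z_2+Y)+p_2h(Z_1)+p_3h(Z_2)+\mm,
\]
where $2c_1+c_2=2p_1+p_2+p_3$, was proposed in \cite{AJN}, and its constant was computed there for $p_2=p_3$. The quiver has type $D_5$, we have $q(\alpha)=1$, and all endomorphisms are scalar over every field. Reflect at $1,\underline1,\underline2,2,3,1$. Each $(\alpha,\beta_t)$ equals $1$, and
\begin{align*}
2\mm={}&\ell(c_1-p_1)+\ell(p_1-c_2)+\ell(p_1+p_2-c_1)+\ell(p_1+p_3-c_1)\\
&+\ell(c_1+c_2-p_1)-\ell(p_1)-\ell(p_2)-\ell(p_3)
\end{align*}
if all the arguments are non-negative. Otherwise $\mm=\infty$.
\end{example}

\subsection{Data with one modulus}
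\begin{theorem}\label{one}
Let $V$ be a $\sigma$-stable representation of $Q$ with $\dim\Ext^1_Q(V,V)=1$. Then a chain of reflections leads from $(V,\sigma)$ to a stable representation of an extended Dynkin subquiver $Q'$ of $Q$, of dimension vector $\delta$.
\end{theorem}

\begin{proof}
By Theorem \ref{core}, a core has dimension vector $\delta$ for some such $Q'$. By (F2), (F3), and the Zariski density of real points, $Q'$ has a real representation $V_1$ of dimension vector $\delta$ whose complexification is stable for some weight. Let $\mathcal C\subseteq\delta^\perp\subseteq\RR^{Q_0'}$ be the cone of weights for which this complexification is semi-stable. It has non-empty interior in $\delta^\perp$. It is cut out by the inequalities $\tau\cdot\ddim U\le0$, where $U$ runs over the proper indecomposable subrepresentations. By (F3), these dimension vectors are real roots.

The maps $s_x$, $x\in Q'_0$, fix $\delta$. They act on $\delta^\perp$ as a finite reflection group whose mirrors are the hyperplanes orthogonal to the real roots of $Q'$. So $\mathcal C$ contains a closed chamber, and it meets every orbit. We can therefore reflect the core at vertices of $Q'$ until the restriction of its weight lies in $\mathcal C$. A step at a vertex of weight zero would change neither the weight nor $\delta$, and it is skipped. The resulting module is stable by Theorem \ref{law}. It is a representation of $Q'$ by Lemma \ref{honest}, because $V_1$ is semi-stable for its weight.
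\end{proof}

The last computation uses the Cauchy-Binet formula, as in Barthe's treatment of rank-one data \cite{Bar}.

\begin{lemma}\label{forms}
Formula \eqref{four} holds for every simple datum that consists of four linear forms $a_1,\dots,a_4$ on $\RR^2$.
\end{lemma}

\begin{proof}
We drop the primes. Write $t_j=H_j$ and
\[
G(t)=\det\sum_jt_ja_j^Ta_j=\sum_{i<j}t_it_j[ij]^2.
\]
Minimizing $F_{V,\sigma}$ first at the source and applying Lemma \ref{dict}, we get
\[
2\mh=2\ell(c)+\max_{t}\Big(\sum_jp_j\log t_j-c\log G(t)\Big).
\]
The maximum is attained by Theorem \ref{KN}. At a maximizer, put $w_{ij}=c\,t_it_j[ij]^2/G(t)$. Then $\sum_{i<j}w_{ij}=c$, and the critical point equations are $\sum_{j\ne i}w_{ij}=p_i$. Consequently
\[
\sum_{i<j,\ [ij]\ne0}w_{ij}\log\frac{w_{ij}}{[ij]^2}=\ell(c)+\sum_jp_j\log t_j-c\log G(t),
\]
which is \eqref{four} for these $w_{ij}$. The same equations give
\[
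w_{ij}-w_{i'j'}=p_i+p_j-c,\qquad4w_{ij}w_{i'j'}=\lambda[ij]^2[i'j']^2,
\]
where $\lambda=4c^2t_1t_2t_3t_4/G(t)^2>0$. Solving for $w_{ij}$, with $w_{ij},w_{i'j'}\ge0$, gives the stated expression. A simple datum is indecomposable, so its forms are non-zero and at least three of them are pairwise independent. Hence some product $[ij][i'j']$ is non-zero. The sum of the stated expressions is therefore strictly increasing in $\lambda$, and $\lambda$ is unique.
\end{proof}

It remains to assemble the pieces.

\begin{proof}[Proof of Theorem \ref{main}]
Part (1) follows from Theorem \ref{KN} and Lemma \ref{dict}. The Jordan-H\"older factors are understood as the diagonal blocks in orthonormal bases adapted to the filtration, with zero spaces omitted. Part (2) follows from Theorem \ref{core}, Theorem \ref{KN}(a), Lemma \ref{dict}, and \eqref{chain}.

For (3), a simple datum with $\mu=0$ is Schur by Theorem \ref{core}. Theorem \ref{rigid} and Lemma \ref{dict} give all the other claims, except for \eqref{closed} when the datum is feasible but not simple. In that case, the weights $(1-t)\sigma+t\omega$ with $0<t\le1$ define simple AJN-data. By \eqref{gauss}, $\mm$ is a supremum of affine functions of $t$. It is thus convex and lower semicontinuous on $[0,1]$, and being finite, it is continuous there. So \eqref{closed} passes to the limit $t\to0$.

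For (4), consider the stable representation given by Theorem \ref{one}. By stability, its weight is positive at the sources of $Q'$ and negative at the sinks, and the maps into each sink are jointly surjective. So it is a simple AJN-datum, and the first formula follows from \eqref{chain} and Lemma \ref{dict}. If $k=1$, every extended Dynkin subquiver of $Q$ has type $\widetilde D_4$, with $\delta=(2;1,1,1,1)$, and Lemma \ref{forms} applies.

For (5), let $H$ minimize $F_{V,\sigma}$, and put $B_{ij}=H_{\underline i}^{-1}A_{ij}^TH_j$. By \eqref{geom}, $B$ solves the first system. Up to signs, the linear part of that system is the transpose of the map $\xi\mapsto(\xi_jA_{ij}-A_{ij}\xi_{\underline i})$. The cokernel of this map is $\Ext^1_Q(V,V)=0$, so $B$ is unique. The solutions of the second system are the morphisms from $(A_{ij}^T)$ to $(B_{ij})$, viewed as representations of the opposite quiver. One of them is the isomorphism $H^{-1}$. Since $V$ is Schur, they form the line spanned by $H^{-1}$. By Lemma \ref{dict}, $(H_{\underline i}^{-1})_i$ is the gaussian extremizer.
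\end{proof}

\end{document}
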